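# How many Monte Carlo experiments with uniformly drawn designs are needed to estimate an optimal design?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hertel and Kohler (2012) estimate a minimax design with $N$ points from $n$ triples, each consisting of a uniformly drawn design, a uniformly drawn parameter and the resulting estimation error. We determine how fast $n$ has to grow with $N$ if only these triples are used. We consider least squares estimation in smooth, identifiable regression models with $k$ parameters, nonsingular information and normal noise. The error is the squared error of a smooth function of the parameter which has rank $s$. An estimated design that is asymptotically optimal for all such problems exists if and only if $n/N^{\max\{k,\,2(k-s)+1\}}\to\infty$. For analytic models with $k\ge2$ the necessary and sufficient condition is $n/N^2\to\infty$, whatever the values of $k$ and $s$.

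*AMS classification:* Primary 62K05; secondary 62J02, 65C05.

*Key words and phrases:* Optimal design, Monte Carlo, sample size, nuisance parameters, universal consistency.

## 1 Introduction

To plan a fatigue test one has to choose $N$ strain amplitudes so that a nonlinear strain life curve can be estimated well for every material in a given range. Hertel and Kohler (2012) treat this and similar problems by simulation. They draw designs $Z_1,\dots,Z_n$ uniformly from $D^N$, where $D$ is the set of admissible design points, and parameters $P_1,\dots,P_n$ uniformly from a set $\mathcal P$. Each experiment is simulated and the error $Y_i$ of the fitted curve is recorded. From the data

$$(Z_1,P_1,Y_1),\dots,(Z_n,P_n,Y_n) \tag{1}$$

alone they estimate the design with the smallest maximal expected error, and they prove consistency for fixed $N$ and $n\to\infty$.

In this article we ask how large $n$ must be, as a function of $N$, before the data (1) reveal an almost optimal design to any method at all.

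One might expect exponential growth. A uniformly drawn design spreads its points evenly over $D$, whereas optimal designs usually repeat a few points many times. Unless the uniform design happens to be optimal, a sample of subexponential size contains no almost optimal design (cf. Remark 2).

Nevertheless the answer is a power of $N$. We consider least squares estimation under normal noise in smooth, identifiable models with $k$ parameters and nonsingular information. The error is a squared error with $s$ parameters of interest and $k-s$ nuisance parameters. We show that the critical order of $n$ for this class is

$$N^\kappa,\qquad \kappa=\max\{k,\ 2(k-s)+1\}.$$

This is $N^k$ for the $L_2$ error of the fitted curve and $N^{2k-1}$ for a single parameter of interest. For analytic models with $k\geq 2$, which include the strain life model, the critical order drops to $N^2$.

The reason is that the empirical distribution of a random design fluctuates around the uniform distribution at the scale $N^{-1/2}$. If $n$ is much larger than $N^j$, these fluctuations reveal the first $j$ derivatives of the error distribution with respect to the design measure. It remains to find out how many derivatives at the uniform design determine the design criterion everywhere. We show that $\kappa$ derivatives do, and that fewer may fail to locate the optimum.

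### 1.1 Discussion of related results

Müller and Parmigiani (1995) proposed smoothing Monte Carlo experiments in order to find Bayesian designs. The closest result to ours is the consistency theorem of Hertel and Kohler (2012). It allows general estimates and bounded errors, but keeps $N$ fixed and gives no bound on $n$. Overstall and Woods (2017) describe the curse of dimensionality of such smoothing methods and avoid it by simulating sequentially, one coordinate at a time. We are not aware of earlier matching upper and lower bounds in $N$ for the data (1). For the classical criteria which appear as limits below see Pukelsheim (1993).

Several of our tools come from other areas. Derivatives are estimated by the score function method, cf. Rubinstein (1989). Rational extrapolation from derivatives of a performance measure has been used for discrete event systems, cf. Gong, Nananukul and Yan (1995). Ilyas et al. (2022) regress the output of a learning algorithm on randomly drawn training sets, and Saunshi et al. (2023) analyze this by orthogonal expansions related to our scores.

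One of our lower bounds uses two matrices which differ by a sign along a cycle. This device is taken from Urschel et al. (2017), who use it for determinantal point processes. The proof of Lemma 4 b) resembles arguments from real phase retrieval, cf. Balan, Casazza and Edidin (2006). Series for densities of quadratic forms such as the one in Lemma 5 are classical, cf. Kotz, Johnson and Boyd (1967).

### 1.2 Notation

We set $D=[0,1]^d$ and write $\lambda$ for the Lebesgue measure on $D$. The empirical measure of $z=(z^{(1)},\dots,z^{(N)})\in D^N$ is $\xi_z$. Probability measures on $D$ carry the weak topology. The unit vectors of $\mathbb R^k$ are $e_1,\dots,e_k$, and $\preceq$ is the Loewner order. The letters $c,C$ denote positive constants which may depend on the regression problem, but not on $N$, $n$, the design, the parameter or the test functions.

We split $k\times k$ matrices into blocks of sizes $s$ and $k-s$ and put

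$$L_0=\mathrm{diag}(I_s,0),\qquad \Gamma(M)=M_{11}-M_{12}M_{22}^{-1}M_{21},$$

with $\Gamma(M)=M$ if $s=k$. For positive definite $M$ we have $\Gamma(M)^{-1}=(M^{-1})_{11}$ and

$$\det(M+uL_0)=\det M_{22}\cdot\det(\Gamma(M)+uI). \tag{2}$$

### 1.3 Outline

Section 2 introduces the model and the estimate, and Section 3 states the results. In Section 4 they are applied to the strain life model. Section 5 contains the proofs.

## 2 Definition of the estimate of the optimal design

Fix integers $1\le s\le k$ and a compact cuboid $\mathcal Q\subset\mathbb R^k$. Let $\mathcal P$ be the closure of a nonempty open set, and assume that it lies in the interior of $\mathcal Q$. Let $\mu$ be the uniform distribution on $\mathcal P$. A *problem* is a pair $(r,\psi)$ with the following properties.

**(A1)** The real function $(x,q)\mapsto r_q(x)$ is infinitely differentiable near $D\times\mathcal Q$. For $p\in\mathcal P$ and $q\in\mathcal Q\setminus\{p\}$ the functions $r_q$ and $r_p$ are not identical on $D$. For $p\in\mathcal P$ the $k$ components of $f(\cdot,p)=\nabla_p r_p(\cdot)$ are linearly independent on $D$.

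**(A2)** The map $\psi$ is infinitely differentiable near $\mathcal Q$ and takes values in a real Hilbert space. The matrix $L(p)=\psi'(p)^*\psi'(p)$ has rank $s$ for all $p\in\mathcal P$.

For a design $z\in D^N$ and $p\in\mathcal P$ one observes $r_p(z^{(i)})+\epsilon_i$ $(i=1,\dots,N)$ with independent standard normal $\epsilon_i$. Let $\hat p$ be a measurable least squares estimate over $\mathcal Q$. Its error and its expected error are

$$Y=\|\psi(\hat p)-\psi(p)\|^2,\qquad m_N(z,p)=\mathbf E\,Y .$$

For example, $\psi(q)=r_q\in L_2(D)$ gives the $L_2$ error, with $s=k$.

The data (1) consist of $n=n_N$ independent triples. In each of them $Z_i$ and $P_i$ are independent and uniform on $D^N$ and $\mathcal P$, and $Y_i$ is the error of an experiment with this design and this parameter. An *estimate* is a sequence of measurable functions $\hat z_N\in D^N$ of (1). It may depend on $k,s,\mathcal P,\mathcal Q$, but not on $(r,\psi)$. We call it *consistent* for a problem if

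$$\frac{\sup_{p\in\mathcal P}m_N(\hat z_N,p)}{\inf_{z\in D^N}\sup_{p\in\mathcal P}m_N(z,p)}\to1\quad\text{in probability}\quad(N\to\infty). \tag{3}$$

For $l\in\mathbb N$ let $\Theta_l$ be the set of all pairs $\theta=(f,L)$ such that

- $f:D\times\mathcal P\to\mathbb R^k$ and $L:\mathcal P\to\mathbb R^{k\times k}$ are bounded by $l$ and have Lipschitz constant at most $l$,
- $L(p)$ is positive semidefinite of rank $s$, with nonzero eigenvalues at least $1/l$,
- $M(\lambda,p)\succeq I/l$, where $M(\xi,p)=\int f(x,p)f(x,p)^T\xi(dx)$.

These sets are compact in the supremum norm. The pair $\theta_0$ which belongs to a given problem lies in one of them. Put

$$\varphi(M,L)=\sup_{\tau>0}\mathrm{tr}\big(L(M+\tau I)^{-1}\big),\qquad \Phi_\theta(\xi)=\sup_{p\in\mathcal P}\varphi(M(\xi,p),L(p)).$$

On positive semidefinite matrices $M$ the function $\varphi$ is convex, decreasing and lower semicontinuous, and for invertible $M$ it equals $\mathrm{tr}(LM^{-1})$. We write $\Phi=\Phi_{\theta_0}$ and $\Phi^*=\min_\xi\Phi(\xi)\in(0,\infty)$, where $\xi$ ranges over the probability measures on $D$. Finally let

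$$V_a(M,L)=\mathbf E\,(G^TLG)^a,\qquad G\sim\mathcal N(0,M^{-1}).$$

*In a first step* we estimate derivatives. Let $\mathcal G$ be a countable dense subset of the unit ball of $C(\mathcal P)$. Let $\mathcal H$ be a countable dense subset of $\{h\in C(D):\|h\|_\infty\le1,\ \int h\,d\lambda=0\}$. Choose $J\in\mathbb N$ and enumerate the quadruples $(a,j,g,h)\in\{1,\dots,s\}\times\{0,\dots,J\}\times\mathcal G\times\mathcal H$ by $\iota\in\mathbb N$. Set

$$S_{j,h}(z)=\frac{d^j}{dt^j}\prod_{i=1}^N\big(1+th(z^{(i)})\big)\Big|_{t=0},\qquad \hat T_\iota=\frac1n\sum_{i=1}^n g(P_i)\,(NY_i)^a\,S_{j,h}(Z_i)$$

and

$$T_\iota(\theta)=\int g(p)\,\frac{d^j}{dt^j}V_a\big(M(\lambda+th\lambda,p),L(p)\big)\Big|_{t=0}\,\mu(dp).$$

The map $\theta\mapsto T(\theta)$ is continuous on each $\Theta_l$ with respect to the norm $\|T\|_*=\sum_\iota2^{-\iota}|T_\iota|$.

*In a second step* we collect the pairs which fit the data. With $\delta_N=1/\log N+(N^J/n)^{1/4}$ let

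$$\mathcal C=\{\theta\in\Theta_{\hat l}:\ \|\hat T-T(\theta)\|_*\le\delta_N\},$$

where $\hat l$ is the smallest index for which this set is nonempty.

*In a third step* we choose the design. Divide $D$ into $\lfloor(N/\log N)^{1/d}\rfloor^d$ congruent cubes. Let $\mathcal Z_N$ be the finite set of designs which use only the midpoints of these cubes, each at least once. Every probability measure on $D$ is a limit of measures $\xi_{z_N}$ with $z_N\in\mathcal Z_N$. We define

$$\hat z_N=\arg\min_{z\in\mathcal Z_N}\ \sup_{\theta\in\mathcal C}\Phi_\theta(\xi_z), \tag{4}$$

with ties broken in a fixed order. If $\hat l$ does not exist, we take the first element of $\mathcal Z_N$.

## 3 Main results

**Theorem 1.** *Let $1\le s\le k$ and $\kappa=\max\{k,2(k-s)+1\}$, and let the data be generated as in Section 2.*

*a) If $n_N/N^\kappa\to\infty$, then the estimate (4) with $J=\kappa$ is consistent for every problem satisfying (A1) and (A2).*

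*b) There are two problems satisfying (A1) and (A2), with $r_q$ linear in $q$ and $\psi(q)=(q_1,\dots,q_s)$, such that no estimate is consistent for both unless $n_N/N^\kappa\to\infty$.*

The exponent becomes independent of $k$ and $s$ under the following condition. It follows from (A1) whenever $f(\cdot,p)$ is real analytic.

**(A3)** For every $p\in\mathcal P$ the components of $f(\cdot,p)$ are linearly independent on every nonempty open subset of $D$.

**Theorem 2.** *Let $k\ge2$ and $1\le s\le k$, and let the data be generated as in Section 2.*

*a) If $n_N/N^2\to\infty$, then the estimate (4) with $J=2$ is consistent for every problem satisfying (A1), (A2) and (A3).*

*b) There are two such problems, with $r_q=q^Tf$ for a vector $f$ of trigonometric polynomials and $\psi(q)=(q_1,\dots,q_s)$, such that no estimate is consistent for both unless $n_N/N^2\to\infty$.*

**Remark 1.** In both lower bounds the components of $f$ are orthonormal. For $s=k$ these bounds therefore hold for the $L_2$ error.

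**Remark 2.** Suppose that $\Phi(\lambda)>\Phi^*$. By lower semicontinuity and Lemma 2 there are $\varepsilon>0$ and a neighbourhood $O$ of $\lambda$ such that, for large $N$, the ratio in (3) exceeds $1+\varepsilon$ for every design $z$ with $\xi_z\in O$. Hoeffding's inequality gives $\mathbf P\{\xi_{Z_1}\notin O\}\le Ce^{-cN}$. So if $\log n=o(N)$, then with probability tending to one none of the simulated designs is almost optimal. The estimate (4) succeeds by extrapolation.

**Remark 3.** The theorems describe the information contained in (1). We make no claim about the time needed to compute (4). The lower bounds do not apply to methods which draw the designs differently or use the formula for $r$.

## 4 Application to experimental fatigue tests

Let $y$ be the logarithm of twice the number of cycles till failure. The Manson-Coffin-Basquin relation (cf. Manson (1965)) expresses the strain amplitude as

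$$E_q(y)=e^{q_1+q_2y}+e^{q_3+q_4y}.$$

Assume that $q_4<q_2<0$ on $\mathcal Q$, and that $y$ is observed with normal noise of standard deviation $\sigma$. For amplitudes between $0.002$ and $0.006$ this gives

$$r_q(x)=E_q^{-1}(0.002+0.004\,x)/\sigma\qquad(x\in[0,1]),$$

which is analytic by the implicit function theorem.

For $q\ne p$ the exponential sum $E_q-E_p$ has at most three zeros, so $r_q\ne r_p$. Up to nonzero constants and a common nonvanishing factor, the components of $f$ are $e^{p_2y},ye^{p_2y},e^{p_4y},ye^{p_4y}$ with $y=\sigma r_p(x)$. Hence (A1) and (A3) hold.

For the $L_2$ error of the curve $E_{\hat p}$ on a compact interval we have $s=4$ and $\kappa=4$. For the squared error of the amplitude which corresponds to one prescribed life we have $s=1$ and $\kappa=7$. In both cases Theorem 2 shows that $n/N^2\to\infty$ already suffices. The numerical study of Hertel and Kohler (2012) uses a different parametric estimate, truncated noise and an $L_1$ error, and our theorems do not cover that variant.

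## 5 Proofs

### 5.1 Auxiliary results

Throughout, $N$ is sufficiently large. Let $\mathbb H$ be a Hilbert Sobolev space on $\mathcal Q$ which is continuously embedded in $C^{2J+2s+3}(\mathcal Q)$. For $p\in\mathcal P$ put $\Delta_x(q)=r_q(x)-r_p(x)$. Then $\hat p$ minimizes $B-W$, where

$$B=\frac1{2N}\sum_{i=1}^N\Delta_{z^{(i)}}^2,\qquad W=\frac1N\sum_{i=1}^N\epsilon_i\,\Delta_{z^{(i)}} .$$

Note that $B(p)=0$, $\nabla B(p)=0$ and $\nabla^2B(p)=M(\xi_z,p)$. The functions $\Delta_x$ and $\Delta_x^2$ are bounded in $\mathbb H$. For deterministic or independent design points the Marcinkiewicz-Zygmund inequality in Hilbert spaces therefore gives, for every fixed $b\geq1$,

$$\mathbf E\|B-\mathbf EB\|^b+\mathbf E\|W\|^b\le CN^{-b/2}. \tag{5}$$

By (A1) and compactness,

$$\int\Delta_x(q)^2\,dx\ge c\|q-p\|^2\qquad(p\in\mathcal P,\ q\in\mathcal Q). \tag{6}$$

The first two lemmas are versions of standard least squares asymptotics.

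**Lemma 1.** *Fix $a\in\mathbb N$. If $z$, $p$ and $\gamma\in(0,1]$ satisfy $B(q)\ge\gamma\|q-p\|^2$ on $\mathcal Q$, then*

$$\big|\mathbf E(NY)^a-V_a(M(\xi_z,p),L(p))\big|\le C\gamma^{-2a-2}N^{-1/2}.$$

**Proof of Lemma 1.** Let $u=\hat p-p$, $L=L(p)$ and $M=M(\xi_z,p)\succeq2\gamma I$. From $\gamma\|u\|^2\le B(\hat p)\le W(\hat p)\le C\|W\|\|u\|$ we get $\|u\|\le C\|W\|/\gamma$. If $\hat p$ is an interior point of $\mathcal Q$, then $\nabla B(\hat p)=\nabla W(\hat p)$, and hence

$$\|Mu-\nabla W(p)\|\le C(\|u\|^2+\|W\|\|u\|).$$

If $\hat p$ is a boundary point, this holds as well, because then $\|u\|\ge c$.

The vector $v=M^{-1}\nabla W(p)$ has distribution $\mathcal N(0,M^{-1}/N)$. It satisfies $\|v\|\le C\|W\|/\gamma$ and $\|u-v\|\le C\gamma^{-3}\|W\|^2$. Since $|Y-u^TLu|\le C\|u\|^3$ and $Y\le C\|u\|^2$, we obtain

$$|Y^a-(v^TLv)^a|\le C\gamma^{-2a-2}\|W\|^{2a+1}.$$

Now apply (5). □

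**Lemma 2.** *a) If $\xi_{z_N}\to\xi$ along a subsequence, then $\liminf N\sup_pm_N(z_N,p)\ge\Phi(\xi)$ along this subsequence.*

*b) $\max_{z\in\mathcal Z_N}|N\sup_pm_N(z,p)-\Phi(\xi_z)|\to0$.*

*c) $N\inf_{z\in D^N}\sup_pm_N(z,p)\to\Phi^*$.*

**Proof of Lemma 2.** a) Let $p_0$ be an interior point of $\mathcal P$. Let $\psi_1,\dots,\psi_s$ be the inner products of $\psi$ with an orthonormal basis of the range of $\psi'(p_0)$. Let $\pi$ be a smooth probability density with finite Fisher information, supported in a small ball around $p_0$. For $b\in\mathbb R^k\setminus\{0\}$ the van Trees inequality (cf. Gill and Levit (1995)) states that

$$\int\mathbf E_p(\psi_i(\hat p)-\psi_i(p))^2\pi(p)\,dp\ge\frac{\big(\int b^T\nabla\psi_i\,\pi\,dp\big)^2}{N\int b^TM(\xi_{z_N},p)\,b\,\pi\,dp+\int(b^T\nabla\pi)^2/\pi\,dp}.$$

Fix $\tau>0$ and take $b=(M(\xi,p_0)+\tau I)^{-1}\nabla\psi_i(p_0)$. For large $N$ the last integral is at most $N\tau\|b\|^2$. Sum over $i$, let $N\to\infty$, and then let $\pi$ shrink to $p_0$. This shows that the lower limit in a) is at least $\mathrm{tr}(L(p_0)(M(\xi,p_0)+\tau I)^{-1})$. By continuity this holds for all $p_0\in\mathcal P$, and a) follows.

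b) The functions $x\mapsto\Delta_x(q)^2/\|q-p\|^2$ have a common Lipschitz constant. So (6) remains true, with a smaller $c$, if the integral is replaced by the average over the midpoints. Hence Lemma 1 applies to all $z\in\mathcal Z_N$ with $a=1$ and $\gamma=c/\log N$.

c) The lower bound follows from a) and compactness. For the upper bound let $\xi^*$ minimize $\Phi$ and put $\xi_\eta=(1-\eta)\xi^*+\eta\lambda$ with $\eta\in(0,1)$. Choose $z_N\in\mathcal Z_N$ with $\xi_{z_N}\to\xi_\eta$. Then $\Phi(\xi_{z_N})\to\Phi(\xi_\eta)\le\Phi^*/(1-\eta)$. Apply b) and let $\eta\to0$. □

The next lemma shows that derivatives up to order $J$ can be estimated as soon as $n/N^J\to\infty$. Lemma 1 alone is too weak for this, since the scores $S_{j,h}$ are of size $N^{j/2}$.

**Lemma 3.** $\quad\mathbf E\|\hat T-T(\theta_0)\|_*\le C\big(N^{-1/(2J+2)}+(N^J/n)^{1/2}\big)$.

**Proof of Lemma 3.** Fix $a\le s$, $h\in\mathcal H$ and $p\in\mathcal P$. For $|t|\le1/2$ and $Z$ uniform on $D^N$ let

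$$F_N(t)=\mathbf E_p\Big\{(NY)^a\prod_{i=1}^N(1+th(Z^{(i)}))\Big\},\qquad F(t)=V_a\big(M(\lambda+th\lambda,p),L(p)\big).$$

Thus $F_N(t)$ is the mean of $(NY)^a$ for independent design points with density $1+th$. Let $B_t$ be the corresponding mean of $B$.

By (6), $B_t(q)\ge c\|q-p\|^2$. So $B_t$ is uniformly convex on a ball of fixed radius around $p$, and bounded away from zero outside this ball. Consequently there is a constant $\varrho>0$ with two properties.

- If the function $B$ of a design satisfies $\|B-B_t\|\le\varrho$, then $B(q)\ge c\|q-p\|^2$.
- Every $A\in\mathbb H$ with $\|A-B_t\|<3\varrho$ has a unique minimizer $q(A)$. It is an interior point, and $\nabla^2A(q(A))\succeq cI$.

The implicit function theorem, applied to $\nabla A(q)=0$, shows that $A\mapsto q(A)$ has continuous, uniformly bounded derivatives up to order $2J+2s+2$.

*In the first step of the proof* we show

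$$|F_N(t)-F(t)|\le CN^{-1/2}. \tag{7}$$

By (5) the event $\|B-B_t\|>\varrho$ has probability $O(N^{-b})$ for every $b$. Since $Y$ is bounded, it can be neglected. On its complement Lemma 1 applies with a constant $\gamma$, and $|V_a(M(\xi_Z,p),L(p))-F(t)|\le C\|B-B_t\|$. Together with (5) this proves (7).

*In the second step of the proof* we show

$$|F_N^{(j)}(t)|\le C\qquad(1\le j\le J+1). \tag{8}$$

The derivative is a sum of at most $N^j$ terms. After relabelling, each has the form $N^a\,\mathbf E\{Y^ah(Z^{(1)})\cdots h(Z^{(j)})\}$, where the first $j$ design points are uniform and the others have density $1+th$. So it suffices to bound this expectation by $CN^{-j-a}$.

Let $\chi$ be a smooth function which equals one on $[0,\varrho^2]$ and zero on $[2\varrho^2,\infty)$. Define on $\mathbb H\times\mathbb H$

$$\Psi(B,W)=\chi\big(\|B-B_t\|^2+\|W\|^2\big)\cdot\big\|\psi(q(B-W))-\psi(q(B))\big\|^{2a},$$

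with $\Psi=0$ where the first factor vanishes. The function $B$ of a design is minimized by $p$. Hence $\Psi(B,W)=Y^a$ whenever $\|B-B_t\|^2+\|W\|^2\le\varrho^2$. Since $\mathbf EB=B_t+O(1/N)$, (5) allows us to replace $Y^a$ by $\Psi(B,W)$, at a cost smaller than every power of $1/N$.

The function $\Psi$ has bounded derivatives up to order $2J+2s+2$, and $|\Psi|\le C\|W\|^{2a}$. Hence $D_W^l\Psi(B,0)=0$ for all $B$ and all $l<2a$. Taylor's formula gives

$$\|D_B^iD_W^l\Psi(B,W)\|\le C\|W\|^{(2a-l)_+}\qquad(i+l\le2J+2). \tag{9}$$

For $w\in[0,1]^j$ define $B^w$ and $W^w$ by multiplying the $i$-th summand of $B$ by $w_i$ and that of $W$ by $\sqrt{w_i}$ $(i\le j)$. Put

$$U(w)=\mathbf E\{\Psi(B^w,W^w)\,h(Z^{(1)})\cdots h(Z^{(j)})\}.$$

If some $w_i$ is zero, then $U(w)=0$, because $\int h\,d\lambda=0$. Therefore $U(1,\dots,1)=\int_{[0,1]^j}\partial_1\cdots\partial_jU(w)\,dw$. By Gaussian integration by parts in $\epsilon_i$, the derivative $\partial_i$ acts on $\Psi$ inside the expectation as

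$$\frac1{2N}D_B\big[\Delta^2_{Z^{(i)}}\big]+\frac1{2N^2}D_W^2\big[\Delta_{Z^{(i)}},\Delta_{Z^{(i)}}\big].$$

Expand the product of these $j$ operators. The bound (5) also holds for $W^w$. So by (9) a term with $l$ factors of the second kind is at most

$$CN^{-j-l}\,\mathbf E\|W^w\|^{2(a-l)_+}\le CN^{-j-a}.$$

This proves (8).

*In the third step of the proof* we bound bias and variance. Let $j\le J$. By (8) the derivative of order $j+1$ of $F_N-F$ is bounded. The $j$-th difference quotient with step $\tau=N^{-1/(2j+2)}$ and (7) therefore give

$$|F_N^{(j)}(0)-F^{(j)}(0)|\le C(\tau^{-j}N^{-1/2}+\tau)\le CN^{-1/(2J+2)}.$$

Since $\mathbf E\hat T_\iota=\int g(p)F_N^{(j)}(0)\,\mu(dp)$, this bounds the bias.

Products of the variables $h(Z^{(i)})$ over different index sets are orthogonal, so $\mathbf ES_{j,h}(Z)^2\le j!\,N^j$. On the event $\|B-B_0\|\le\varrho$, Lemma 1 gives $\mathbf E_p\{(NY)^{2a}\,|\,Z\}\le C$. The complement is negligible because $|S_{j,h}|\le N^j$. Thus the variance of $\hat T_\iota$ is at most $CN^J/n$. Both bounds are uniform in $\iota$. □

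The following lemma is the source of the exponents.

**Lemma 4.** *Let $\theta=(f,L)$ and $\tilde\theta=(\tilde f,\tilde L)$ belong to $\bigcup_l\Theta_l$ and satisfy $T(\theta)=T(\tilde\theta)$. Assume that*

*a) $J\ge\kappa$, or*

*b) $J\ge2$ and $f$ satisfies (A3).*

*Then $\Phi_\theta=\Phi_{\tilde\theta}$.*

**Proof of Lemma 4.** Since $\mathcal G$ is dense and $\mu$ has support $\mathcal P$, the derivatives in the definition of $T_\iota$ agree for every $p$. We fix $p$ and drop it from the notation.

The $j$-th Taylor coefficient of $t\mapsto V_a(M(\lambda+t\nu),L)$ is a homogeneous polynomial in $M(\nu)$. By scaling and weak approximation, the coefficients up to order $J$ agree for $\theta$ and $\tilde\theta$ whenever $\nu$ is a finite signed measure with $\nu(D)=0$. The last restriction can be removed, because $V_a$ is homogeneous of degree $-a$ in $M$ and

$$\lambda+t\nu=(1+t\nu(D))\Big(\lambda+\frac{t}{1+t\nu(D)}\,(\nu-\nu(D)\lambda)\Big).$$

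The $a$-th cumulant of $G^TLG$ is $2^{a-1}(a-1)!\,\mathrm{tr}((LM^{-1})^a)$. By Newton's identities the coefficients of

$$R(\xi,u)=\frac{\det(M(\xi)+uL)}{\det M(\xi)},$$

which is a polynomial of degree $s$ in $u$, are fixed polynomials in $V_1,\dots,V_s$. Hence, coefficientwise in $u$ and for all finite signed measures $\nu$,

$$R(\lambda+t\nu,u)-\tilde R(\lambda+t\nu,u)=O(t^{J+1})\qquad(t\to0). \tag{10}$$

Neither $R$ nor $\varphi$ changes if $(f,L)$ is replaced by $(Sf,SLS^T)$ with an invertible matrix $S$. We use this separately for the two pairs.

*Case a).* We may assume that $L=L_0$ and $M(\lambda)=\mathrm{diag}(M_0,I_{k-s})$, and likewise for $\tilde\theta$. Fix a probability measure $\xi$ and put $A=M(\xi)$. Then

$$\Gamma_w:=\Gamma(M(\xi+w\lambda))=wM_0+A_{11}-A_{12}(wI+A_{22})^{-1}A_{21}=wM_0+A_{11}-\sum_\omega\frac{Q_\omega}{w-\omega}.$$

The sum is finite and the matrices $Q_\omega$ are positive semidefinite. Their ranks $m_\omega$ satisfy $\sum_\omega m_\omega\le k-s$. We put $m_\omega=0$ at all other points.

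Let $\sigma_a$ denote the sum of the principal minors of order $a$. Diagonalizing $Q_\omega$ shows that $\sigma_a(\Gamma_w)$ has a pole of order at most $\min\{a,m_\omega\}$ at $\omega$. The coefficient of $(w-\omega)^{-a}$ is $(-1)^a\sigma_a(Q_\omega)$. It is nonzero if and only if $m_\omega\ge a$.

Dividing $R$ by its leading coefficient in $u$ and using (2), we see from (10) that $\sigma_a(\Gamma(M(\lambda+t\xi)))$ agrees for the two pairs up to order $J$. Since $\Gamma(M(\lambda+t\xi))=t\,\Gamma_{1/t}$, this means

$$H_a(w):=\sigma_a(\Gamma_w)-\sigma_a(\tilde\Gamma_w)=O(w^{a-J-1})\qquad(w\to\infty).$$

Suppose that $H_1,\dots,H_s$ do not all vanish identically, and let $a$ be the smallest index with $H_a\not\equiv0$. Because of its decay, the rational function $H_a$ has at least $J+1-a$ poles, counted with multiplicity.

By the minimality of $a$ we have $\min\{m_\omega,a-1\}=\min\{\tilde m_\omega,a-1\}$ for all $\omega$. So the pole of $H_a$ at $\omega$ has order at most $m_\omega$, except when $m_\omega=a-1$ and $\tilde m_\omega\ge a$. In that case the order is at most $m_\omega+1$. The number $b$ of these exceptional points satisfies $ab\le\sum_\omega\tilde m_\omega\le k-s$. Counting poles gives

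$$J+1\le k-s+a+b .$$

If $b=0$, the right-hand side is at most $k$. If $b\ge1$, then $a+b\le ab+1$, and the right-hand side is at most $2(k-s)+1$. Both contradict $J\ge\kappa$.

Hence $\Gamma_w$ and $\tilde\Gamma_w$ have the same eigenvalues for all $w>0$. As $w\downarrow0$, $\mathrm{tr}\,\Gamma_w^{-1}$ tends to $\varphi(M(\xi),L)$, and the assertion follows.

*Case b).* We may assume that $M(\lambda)=\tilde M(\lambda)=I$. At $t=0$, (10) shows that $L$ and $\tilde L$ have the same eigenvalues $\alpha$. With the spectral projections $\Pi_\alpha$ of $L$ put

$$K_u(x,y)=f(x)^T(I+uL)^{-1}f(y)=\sum_\alpha\frac{K^\alpha(x,y)}{1+u\alpha},\qquad K^\alpha(x,y)=f(x)^T\Pi_\alpha f(y).$$

For $u\ge0$ the coefficient of $t^2$ in $\log R(\lambda+t\nu,u)$ is $-\frac12\iint(K_u^2-K_0^2)\,d\nu\,d\nu$. Taking measures $\nu$ with one or two atoms, we conclude that for all $x,y$ the rational function

$$u\mapsto K_u(x,y)^2-\tilde K_u(x,y)^2\quad\text{is constant.} \tag{11}$$

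Its double poles show that $(K^\alpha)^2=(\tilde K^\alpha)^2$ for $\alpha>0$.

By (A3) there is a point $x_0$ with $\Pi_\alpha f(x_0)\ne0$ for all eigenvalues $\alpha>0$. Both kernels are nonnegative on the diagonal. So $x_0$ has an open neighbourhood $O$ such that $K^\alpha=\tilde K^\alpha>0$ on $O\times O$ for these $\alpha$. There $K_u-\tilde K_u$ is constant in $u$, while $K_u+\tilde K_u$ is not. Thus (11) forces $K_u=\tilde K_u$ on $O\times O$.

The set $f(O)$ spans $\mathbb R^k$. The case $u=0$ therefore shows that $\tilde f=f$ on $O$ after an orthogonal transformation of $\tilde\theta$. It then follows that $\tilde L=L$.

Now let $y$ satisfy $\Pi_\alpha f(y)\ne0$ for some $\alpha>0$. Denote the two vectors $f(y)\pm\tilde f(y)$ by $v$ and $v'$, in such a way that $\Pi_\alpha v\ne0$. By (A3) the open set $O'=\{x\in O:f(x)^T\Pi_\alpha v\ne0\}$ is nonempty. For $x\in O'$ the product

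$$f(x)^T(I+uL)^{-1}v\ \cdot\ f(x)^T(I+uL)^{-1}v'$$

is constant by (11), and its first factor has a pole at $u=-1/\alpha$. So the second factor tends to zero there. Since $f(O')$ spans $\mathbb R^k$, we get $(I+uL)^{-1}v'\to0$, and hence $v'=0$.

Thus $\tilde f(y)=\pm f(y)$ on a set which is dense by (A3). By continuity $M(\xi)=\tilde M(\xi)$ for all $\xi$. □

Both lower bounds rest on the last lemma.

**Lemma 5.** *Let $f^+,f^-:D\to\mathbb R^k$ be infinitely differentiable with $M^\pm(\lambda)=I$. Consider the problems $r_q^\pm=q^Tf^\pm$, $\psi(q)=(q_1,\dots,q_s)$, and put $\zeta(\xi)=\max_\pm\|M^\pm(\xi)-I\|$. Assume that*

*(i) no probability measure minimizes both $\Phi^+$ and $\Phi^-$,*

*(ii) for small $\zeta(\xi)$ the coefficients of the two polynomials $\det(\Gamma(M^\pm(\xi))+uI)$ differ by at most $C\zeta(\xi)^J$.*

*If an estimate is consistent for both problems, then $n_N/N^J\to\infty$.*

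**Proof of Lemma 5.** *In the first step of the proof* we compare distributions of quadratic forms. Let $H$ be a symmetric $s\times s$ matrix of small norm, and let $G\sim\mathcal N(0,(I+H)^{-1})$. With $U$ uniform on the unit sphere, the density of $\|G\|^2$ with respect to the $\chi_s^2$ distribution is

$$\rho_H(y)=\det(I+H)^{1/2}\,\mathbf Ee^{-yU^THU/2}=\det(I+H)^{1/2}\sum_{j\ge0}c_j(H)\frac{(-y/2)^j}{(s/2)_j}.$$

Here $(s/2)_j\ge j!/2^j$ is the rising factorial, and $c_j(H)$ is the $j$-th Taylor coefficient of $w\mapsto\det(I-wH)^{-1/2}$. Indeed, this function equals $\mathbf Ee^{wX^THX/2}$ for standard normal $X$, so polar coordinates give $c_j(H)=(s/2)_j\,\mathbf E(U^THU)^j/j!$.

For small $\|H\|$ we have $|\det(I-wH)-1|\le1/2$ on the disc $|w|\le8$, and $\rho_H(y)\ge ce^{-y/8}$. Suppose that the coefficients of the characteristic polynomials of two such matrices $H,\tilde H$ differ by at most $\delta$. Cauchy's estimates give $|c_j(H)|\le C8^{-j}$ and $|c_j(H)-c_j(\tilde H)|\le C\delta8^{-j}$. Hence $|\rho_H(y)-\rho_{\tilde H}(y)|\le C\delta e^{y/8}$, and the squared Hellinger distance is at most

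$$\int\frac{(\rho_H-\rho_{\tilde H})^2}{\rho_H}\,d\chi^2_s\le C\delta^2\int e^{3y/8}\,d\chi_s^2(y)\le C\delta^2 .$$

*In the second step of the proof* we compare the data. Condition on $Z_1=z$ and $P_1=p$, and let $\zeta(\xi_z)$ be small. Except with probability $Ce^{-cN}$, $\hat p$ is the unconstrained least squares estimate. For the latter, $NY$ has the above distribution with $I+H=\Gamma(M^\pm(\xi_z))$. By (ii) the squared Hellinger distance between the two conditional distributions of $Y_1$ is at most $C\zeta(\xi_z)^{2J}+Ce^{-cN}$. This bound holds trivially if $\zeta(\xi_z)$ is not small.

Since $\mathbf E\zeta(\xi_{Z_1})^{2J}\le CN^{-J}$, the two distributions of (1) have Hellinger affinity at least $(1-CN^{-J})^n$. If $n_N/N^J$ is bounded along a subsequence, their total variation distance therefore stays away from one along it.

*In the third step of the proof* we turn a consistent estimate into a test. By (i) the compact sets of minimizers of $\Phi^+$ and $\Phi^-$ have disjoint open neighbourhoods $O^+$ and $O^-$. By lower semicontinuity the minimum of $\Phi^\pm$ outside $O^\pm$ is strictly larger than its global minimum. By Lemma 2 a), c) and compactness, consistency implies $\mathbf P^\pm\{\xi_{\hat z_N}\in O^\pm\}\to1$. So the total variation distance tends to one, and $n_N/N^J$ has no bounded subsequence. □

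### 5.2 Proof of Theorem 1

**a)** Let $l_0$ be the smallest index such that

$$\Theta^*=\{\theta\in\Theta_{l_0}:T(\theta)=T(\theta_0)\}$$

is nonempty. By Lemma 4 a), $\Phi_\theta=\Phi$ for all $\theta\in\Theta^*$. We have $\delta_N\to0$, and by Lemma 3 the event $\|\hat T-T(\theta_0)\|_*\le\delta_N$ has probability tending to one. For $l<l_0$ the compact set $T(\Theta_l)$ has positive distance from $T(\theta_0)$. So on this event, for large $N$, we have $\hat l=l_0$ and

$$\Theta^*\subseteq\mathcal C\subseteq\mathcal C_N:=\{\theta\in\Theta_{l_0}:\|T(\theta)-T(\theta_0)\|_*\le2\delta_N\}.$$

Choose $\xi_\eta$ and $z_N$ as in the proof of Lemma 2 c). By (4),

$$\Phi(\xi_{\hat z_N})\le\sup_{\theta\in\mathcal C}\Phi_\theta(\xi_{\hat z_N})\le\sup_{\theta\in\mathcal C_N}\Phi_\theta(\xi_{z_N}).$$

On $\Theta_{l_0}$ we have $M(\xi_\eta,p)\succeq\eta I/l_0$. Hence $\Phi_\theta(\xi_{z_N})$ converges, uniformly on $\Theta_{l_0}$, to the continuous function $\theta\mapsto\Phi_\theta(\xi_\eta)$. Every accumulation point of a sequence $\theta_N\in\mathcal C_N$ lies in $\Theta^*$. So the right-hand side tends to $\Phi(\xi_\eta)\le\Phi^*/(1-\eta)$.

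As $\eta$ is arbitrary, $\Phi(\xi_{\hat z_N})\to\Phi^*$ in probability. Lemma 2 b) and c) yield (3).

**b)** Our functions will depend on the first coordinate of $x$ only, so we assume $d=1$. We verify the conditions of Lemma 5 in two cases:

- (I) $J=2(k-s)+1$,
- (II) $J=k\ge3$.

The remaining possibility $\kappa=k=2$ is covered by Theorem 2 b), which is proved independently below.

For $\beta\in(0,1)$ put $v_j=e_j-\beta e_{j+1}$ $(j<k)$ and

$$v_+=e_k,\ \ v_-=0\quad\text{in case (I)},\qquad v_\pm=e_k\pm\beta e_1\quad\text{in case (II)}.$$

For probability vectors $w=(w_1,\dots,w_{k-1},w_+,w_-)$ let

$$A^\pm(w)=\sum_{j<k}w_jv_jv_j^T+w_+v_\pm v_\pm^T+w_-v_\mp v_\mp^T .$$

Write $\varphi(A)=\varphi(A,L_0)$. The functions $\varphi(A^+(w))$ and $\varphi(A^-(w))$ have the same minimum $\varphi^*$. Equal weights on $v_1,\dots,v_{k-1},v_+$ show that $\varphi^*$ stays bounded as $\beta\to0$. Fix $\beta$ with $\varphi^*<\beta^{-2}$.

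*In the first step of the proof* we show that these two functions have no common minimizer. Otherwise, by convexity, there is a minimizer with $w_+=w_-=:w_k/2$. Its matrix $A=A^+(w)$ is tridiagonal.

Suppose that $w_j=0$ for some $j\le k$, and put $u=\sum_{i\le j}\beta^{1-i}e_i$. Then $v_i^Tu=0$ for all $i<k$ with $i\ne j$, and $|v_\pm^Tu|\le\beta$ if $j<k$. Thus $u^TAu\le\beta^2$ and $u_1=1$. The Cauchy-Schwarz inequality gives $\varphi(A)\ge\beta^{-2}$, which is impossible.

So all weights are positive. Then $A$ is positive definite and tridiagonal, with negative entries next to the diagonal. The inverse of such a matrix has only positive entries, and hence so has $A^{-1}L_0A^{-1}$. Moving weight from $w_-$ to $w_+$ changes $A$ in the direction $E=v_+v_+^T-v_-v_-^T$, which is nonzero and has nonnegative entries. The derivative of $\varphi$ in this direction is $-\mathrm{tr}(A^{-1}L_0A^{-1}E)<0$, a contradiction.

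By compactness of the simplex there is therefore a $\tau>0$ with

$$\max_\pm\varphi(A^\pm(w)+\tau I)>\varphi^*\quad\text{for all }w. \tag{12}$$

*In the second step of the proof* we construct $f^\pm$. The matrix $\Sigma=\sum_{j<k}v_jv_j^T+v_+v_+^T+v_-v_-^T$ is tridiagonal. For large $\gamma$ the Cholesky decomposition gives $\gamma I-\Sigma=\sum_{j\le k}u_ju_j^T$, with $u_j\in\mathrm{span}\{e_j,e_{j+1}\}$ for $j<k$ and $u_k\in\mathrm{span}\{e_k\}$.

Choose infinitely differentiable functions $\alpha_1,\dots,\alpha_{k-1},\alpha_+,\alpha_-,\omega_1,\dots,\omega_k$ with disjoint supports in $(0,1)$ and a common $L_2$ norm $\sigma$. We require that each $|\alpha_i|$ has maximum one and that $\omega_j^2\|u_j\|^2\le\tau$. This is possible for small $\sigma$. Put

$$f^\pm=\sum_{j<k}\alpha_jv_j+\alpha_+v_\pm+\alpha_-v_\mp+\sum_{j\le k}\omega_ju_j .$$

Every matrix $A^\pm(w)$ equals $M^\pm(\xi)$ for some $\xi$, so $\min\Phi^\pm\le\varphi^*$. Conversely, for every $\xi$ there is one $w$ with $M^\pm(\xi)\preceq A^\pm(w)+\tau I$ for both signs. Hence (12) implies (i). Since $M^\pm(\lambda)=\sigma^2\gamma I$, multiplying $f^\pm$ by a constant gives $M^\pm(\lambda)=I$ and preserves (i).

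*In the third step of the proof* we verify (ii). Write $M^\pm=M^\pm(\xi)=I+G^\pm$ and $\zeta=\zeta(\xi)$.

In case (I) the matrices $G^\pm$ are tridiagonal and differ only in the entry $(k,k)$. A nonzero product of entries which leads from $\{1,\dots,s\}$ back to $\{1,\dots,s\}$ and contains this entry has at least $2(k-s)+1$ factors. So the upper left blocks of $(G^\pm)^l$ agree for $l\le2(k-s)$. The Neumann series gives

$$\Gamma(M^+)^{-1}-\Gamma(M^-)^{-1}=O(\zeta^{2(k-s)+1}),$$

which implies (ii).

In case (II) the matrices $G^\pm$ are tridiagonal apart from the entries $(1,k)$ and $(k,1)$. These entries change sign from $G^+$ to $G^-$, and all other entries agree. In particular $M_{22}^+=M_{22}^-$. The Leibniz expansions of $\det(M^\pm+uL_0)$ differ only in the terms which contain exactly one corner entry. These terms belong to the two cycles through all $k$ indices, so they are products of $k$ off-diagonal entries. The difference is therefore $O(\zeta^k)$ and does not depend on $u$, and (ii) follows from (2). □

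### 5.3 Proof of Theorem 2

**a)** Repeat the proof of Theorem 1 a) with Lemma 4 b) in place of Lemma 4 a). This is possible because Lemma 4 b) requires (A3) for only one of the two pairs.

**b)** We again assume $d=1$ and verify the conditions of Lemma 5, now with $J=2$.

*In the first step of the proof* we verify (i) for $k=2$. Put $x_i=i/12$ $(i=1,2,3)$. Let $\rho$ be the positive multiple of $2-\prod_{i=1}^3\sin^2(\pi(x-x_i))$ with $\int\rho^2d\lambda=1$. This trigonometric polynomial has degree three and attains its maximum $\rho_0$ exactly at $x_1,x_2,x_3$.

For $s=2$ let

$$f^\pm(x)=\sqrt2\,\rho(x)\big(\cos(2\pi m^\pm x),\ \sin(2\pi m^\pm x)\big)^T,\qquad m^+=15,\quad m^-=14.$$

Then $M^\pm(\lambda)=I$ and $\Phi^\pm(\xi)\ge4/\mathrm{tr}\,M^\pm(\xi)\ge2/\rho_0^2$. Equality holds throughout if and only if $\xi$ is concentrated on $\{x_1,x_2,x_3\}$ and $M^\pm(\xi)$ is a multiple of $I$. The vectors $f^+(x_i)$ have angles $90^\circ,180^\circ,270^\circ$, so for $f^+$ the last condition means $\xi(\{x_2\})=1/2$. The vectors $f^-(x_i)$ have angles $60^\circ,120^\circ,180^\circ$, so for $f^-$ it means that all three weights are $1/3$.

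For $s=1$ let $f_1^\pm=\rho$. Let $f_2^\pm$ be trigonometric polynomials of norm one which are orthogonal to $\rho$ and whose values at $x_1,x_2,x_3$ are nonzero multiples of $(1,-1,1)$ and $(1,-2,1)$, respectively. Then $\Phi^\pm(\xi)\ge1/\int\rho^2d\xi\ge1/\rho_0^2$. Equality holds throughout if and only if $\xi$ is concentrated on $\{x_1,x_2,x_3\}$ and $\int\rho f_2^\pm d\xi=0$. This means $\xi(\{x_2\})=1/2$ and $\xi(\{x_2\})=1/3$, respectively.

In both cases (i) holds. Denote the two criteria by $\Phi_2^\pm$ and their common minimum by $\Phi_2^*$. By lower semicontinuity,

$$\min_\xi\max_\pm\Phi_2^\pm(\xi)>\Phi_2^*. \tag{13}$$

*In the second step of the proof* we verify (i) for $k>2$. Take $f_1^\pm,f_2^\pm$ from the first step, with $\min\{s,2\}$ in place of $s$. Choose distinct rationals $y_3,\dots,y_k\in(1/2,1)$ and a large common multiple $\Lambda$ of $12$ and their denominators. For both signs put

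$$f_j(x)=\sqrt{2/\Lambda}\sum_{l=j\Lambda+1}^{(j+1)\Lambda}\cos\big(2\pi l(x-y_j)\big)\qquad(3\le j\le k).$$

For large $\Lambda$ the $k$ components are orthonormal. Moreover $f_j(y_j)=\sqrt{2\Lambda}$, and $f_j$ vanishes at $x_1,x_2,x_3$ and at all $y_i$ with $i\ne j$.

Additional parameters can only increase the criterion, so $\Phi^\pm\ge\Phi_2^\pm$. For an upper bound, give mass $1-\eta$ to a minimizer of $\Phi_2^\pm$ and divide the mass $\eta$ equally among the $y_j$. The first part of this design has a nonsingular information matrix for $(p_1,p_2)$ and does not involve the other parameters. The observations at $y_j$ then give an unbiased linear estimate of $p_j$ with normalized variance at most $C/(\eta(1-\eta)\Lambda)$, where $C$ does not depend on $\Lambda$. By the Gauss-Markov theorem,

$$\min\Phi^\pm\le\frac{\Phi_2^*}{1-\eta}+\frac C{\eta(1-\eta)\Lambda}.$$

For small $\eta$ and large $\Lambda$ this is less than the left-hand side of (13), which proves (i).

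*In the third step of the proof* we verify (ii). With $M^\pm(\xi)=I+G^\pm$ we have $\Gamma(M^\pm(\xi))=I+G_{11}^\pm+O(\zeta(\xi)^2)$. Hence, coefficientwise in $u$,

$$\det\big(\Gamma(M^\pm(\xi))+uI\big)=(1+u)^s+(1+u)^{s-1}\,\mathrm{tr}\,G_{11}^\pm+O(\zeta(\xi)^2).$$

The two traces agree, because $\sum_{j\le s}(f_j^+)^2=\sum_{j\le s}(f_j^-)^2$ on $D$. Lemma 5 completes the proof. □

## References

[1] Balan, R., Casazza, P. and Edidin, D. (2006). On signal reconstruction without phase. *Applied and Computational Harmonic Analysis* **20**, pp. 345–356.

[2] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli* **1**, pp. 59–79.

[3] Gong, W.-B., Nananukul, S. and Yan, A. (1995). Padé approximation for stochastic discrete-event systems. *IEEE Transactions on Automatic Control* **40**, pp. 1349–1358.

[4] Hertel, I. and Kohler, M. (2012). Estimation of the optimal design of a nonlinear parametric regression problem via Monte Carlo experiments. Preprint, Technische Universität Darmstadt.

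[5] Ilyas, A., Park, S. M., Engstrom, L., Leclerc, G. and Madry, A. (2022). Datamodels: Predicting predictions from training data. arXiv:2202.00622.

[6] Kotz, S., Johnson, N. L. and Boyd, D. W. (1967). Series representations of distributions of quadratic forms in normal variables. I. Central case. *Annals of Mathematical Statistics* **38**, pp. 823–837.

[7] Manson, S. S. (1965). Fatigue: A complex subject – some simple approximations. *Experimental Mechanics* **5**, pp. 193–226.

[8] Müller, P. and Parmigiani, G. (1995). Optimal design via curve fitting of Monte Carlo experiments. *Journal of the American Statistical Association* **90**, pp. 1322–1330.

[9] Overstall, A. M. and Woods, D. C. (2017). Bayesian design of experiments using approximate coordinate exchange. *Technometrics* **59**, pp. 458–470.

[10] Pukelsheim, F. (1993). *Optimal Design of Experiments.* Wiley, New York.

[11] Rubinstein, R. Y. (1989). Sensitivity analysis and performance extrapolation for computer simulation models. *Operations Research* **37**, pp. 72–81.

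[12] Saunshi, N., Gupta, A., Braverman, M. and Arora, S. (2023). Understanding influence functions and datamodels via harmonic analysis. *International Conference on Learning Representations*, arXiv:2210.01072.

[13] Urschel, J., Brunel, V.-E., Moitra, A. and Rigollet, P. (2017). Learning determinantal point processes with moments and cycles. *International Conference on Machine Learning*, arXiv:1703.00539.
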